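# The cost of computational uncertainty in Gaussian process regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Computation-aware Gaussian process (GP) posteriors guarantee that, for every kernel, their covariance is at least that of the true posterior. The versions known to contract at the minimax rate read the entire kernel matrix. We determine how many kernel evaluations these two properties require together.

Consider $n$ observations in dimension $d$ and a prior of Matérn type whose smoothness $\alpha$ matches the truth. If the reported covariance must equal the error covariance of the reported mean, as it does for conjugate gradients, Lanczos and every other policy, then order $n^2$ evaluations are necessary. If it only has to dominate the true posterior covariance, then order $n$ evaluations suffice if and only if $\alpha>d/2$. For $\alpha<d/2$, the optimal order is $n^{2-2\alpha/d}$. If domination may fail with a fixed probability, the optimal order is $n\vee n^{2d/(2\alpha+d)}$. The last two guarantees are attained by an explicit procedure that certifies the relative error of its own covariance, which can be made arbitrarily small. The lower bounds apply to all adaptive and randomized procedures.

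## 1 Introduction

In Gaussian process regression we observe

$$Y_i=f(X_i)+\xi_i,\qquad i=1,\dots,n, \tag{1.1}$$

with i.i.d. design points $X_i\sim G$ in $\mathfrak X=[0,1]^d$ and independent noise $\xi_i\sim N(0,\sigma^2)$. Under a centered GP prior with kernel $k$, the posterior has mean $k(X,x)^\top K_\sigma^{-1}Y$ and covariance

$$k^*(x,x')=k(x,x')-k(X,x)^\top K_\sigma^{-1}k(X,x'), \tag{1.2}$$

where $K=(k(X_i,X_j))_{i,j\le n}$ and $K_\sigma=K+\sigma^2I$. For large $n$, merely forming $K$ is expensive.

Many approximations avoid forming it, among them variational inducing point methods [Tit09], kernel interpolation [WN15] and banding. Contraction rates are available for several of these [NSvZ22, KSS26]. However, such methods need not account for their own error. The variational posterior variance, for instance, can be smaller than the true one [WPP+22, Xun26].

The computation-aware posteriors of Wenger et al. [WPP+22] address this problem. They add a computational uncertainty to (1.2), and the result dominates $k^*$ whatever the kernel and whenever the algorithm is stopped. Stankewitz and Szabó [SS24] showed that this is compatible with optimal inference. For a $\beta$-smooth truth with $\beta>d/2$, and under conditions on the spectrum of the prior, the conjugate gradient (CG) and Lanczos versions contract at the minimax rate after order $J\log n$ iterations, where $J=n^{d/(2\beta+d)}$. Each iteration takes order $n^2$ operations. This quadratic cost is discussed as the price of computational uncertainty in [WPP+22, Section 2.2], and sparse actions were introduced in [WWH+24] to reduce it. To our knowledge, it has not been known whether the price must be paid.

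In this work, we answer this question for priors of Matérn type. The answer depends on the precise guarantee. When prior and truth both have smoothness $\alpha$, the optimal cost of minimax contraction, measured in kernel evaluations, has the following order.

| Guarantee, required for every kernel | $\alpha>d/2$ | $\alpha=d/2$ | $\alpha<d/2$ |
|---|---|---|---|
| Covariance equals the error covariance | $n^2$ | $n^2$ | $n^2$ |
| Covariance dominates $k^*$ | $n$ | between $n\log n$ and $n\log^3n$ | $n^{2-2\alpha/d}$ |
| Covariance dominates $k^*$ with probability $1-\delta$ | $n$ | $n$ | $n^{2d/(2\alpha+d)}$ |

The first row covers the entire class of [WPP+22]. No policy, whether sparse, learned or data dependent, is both subquadratic and rate optimal. The second row shows that protection against overconfidence is much cheaper. For $\alpha>d/2$, our procedure provides it with $O(n\log n+J^3)$ arithmetic operations, fewer than a single CG iteration, and its covariance is within any prescribed constant factor of $k^*$. For rough priors, the protection has an unavoidable polynomial price.

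The closest earlier guarantees concern Nyström approximations. Leverage score sampling controls their spectral error [MM17] and the resulting variances [CCL+19] with high probability, using order $nJ$ evaluations up to logarithms. Further error bounds for inducing point posteriors are given in [HCKB19, BRvdW20]. Lower bounds on kernel evaluations are known for point estimation over worst-case families of kernel matrices [CMS15, FWY19]. Our lower bounds concern the covariance, and they hold at each individual kernel of Matérn type.

Several ingredients are borrowed. The mean of our procedure is a form of kernel interpolation [WN15, YSM21]. Bounding unknown correlations by blocks is the idea of covariance intersection [JU97], and telescoping over resolutions is standard in multilevel methods [Hei98]. The lower bounds combine fooling functions [TWW88] with the relation between graph colorings and semidefinite matrices [Lov79].

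Section 2 defines the guarantees and our procedure, and Section 3 sets up the frequentist framework. The main results are in Section 4 and examples in Section 5. Section 6 presents the key steps of the analysis. Proofs and auxiliary results are in Appendices A and B.

**Notation.** A *kernel* is a continuous positive semidefinite function on $\mathfrak X^2$, and $\mathbb H$ is its reproducing kernel Hilbert space (RKHS). A *functional* is a finite sum $L=\sum_jz_j\delta_{x_j}$ of point evaluations. We set $k(L,L)=\sum_{j,j'}z_jz_{j'}k(x_j,x_{j'})$ and write $k\preceq k'$ if $k(L,L)\le k'(L,L)$ for all $L$. Further, $(f\otimes g)(x,x')=f(x)g(x')$ and $\mathbf f=(f(X_i))_{i\le n}$. Euclidean and operator norms are denoted by $\|\cdot\|$ and the norm of $L^2(\mathfrak X)$ by $\|\cdot\|_2$. The family $\mathcal Q_\ell$ partitions $\mathfrak X$ into $N_\ell=2^{d\ell}$ dyadic cubes, and $n_Q$ is the number of design points in $Q$. Constants $c,C>0$ do not depend on $n$ and may change between lines.

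## 2 Approximate posteriors with computational uncertainty

### 2.1 A general class of procedures

For a functional $L$ and $w\in\mathbb R^n$, put $L^w=L-\sum_iw_i\delta_{X_i}$ and

$$E(L,w)^2=k(L^w,L^w)+\sigma^2\|w\|^2. \tag{2.1}$$

This is the mean squared error of $w^\top Y$ as a predictor of $Lf$ under the prior. In particular,

$$k^*(L,L)=\min_wE(L,w)^2. \tag{2.2}$$

A mean function $\hat f(x)=w(x)^\top Y$ has the *error covariance*

$$e(x,x')=k(x,x')-w(x)^\top k(X,x')-w(x')^\top k(X,x)+w(x)^\top K_\sigma w(x'). \tag{2.3}$$

Since $e(L,L)=E(L,Lw)^2$, we always have $k^*\preceq e$.

**Definition 2.1 (Procedure).** A procedure receives $X$, $Y$, a random seed and an oracle for the kernel $k$. It evaluates $k$ at no more than $B$ adaptively chosen pairs in $\mathfrak X^2$. It returns a measurable Gaussian process $\Psi=\mathrm{GP}(\hat f,\hat k)$ with paths in $L^2$. The values $\hat f(x)$ and $\hat k(x,x')$ may depend on the input, the recorded kernel values and the entire functions $k(x,\cdot)$ and $k(x',\cdot)$. The *cost* is $n+B$.

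The term $n$ accounts for reading the data. Evaluations at prediction time are not charged, which only strengthens the lower bounds.

**Definition 2.2 (Guarantees).** A procedure is

1. *exact* if it also returns weights $w(x)$, determined in the same way as $\hat f(x)$, such that $\hat f=w^\top Y$ and $\hat k=e$ for every kernel, data set and seed;
2. *conservative* if $\hat k\succeq k^*$ for every kernel, data set and seed;
3. *$\delta$-conservative*, for $0<\delta<1$, if for every kernel and data set, $\hat k\succeq k^*$ with probability at least $1-\delta$ over the seed.

Each property implies the next. The algorithm of [WPP+22, SS24] selects a matrix $Z$ of linearly independent actions, forms $C_Z=Z(Z^\top K_\sigma Z)^{-1}Z^\top$, and replaces $K_\sigma^{-1}$ by $C_Z$ in the posterior. Here $w(x)=C_Zk(X,x)$ and $C_ZK_\sigma C_Z=C_Z$. It is therefore exact for every policy.

**Remark 2.3 (Scope).** A procedure may be tuned to a particular kernel, but its guarantee must hold for all kernels, as it does in [WPP+22]. Methods whose validity rests on analytic knowledge of the kernel, such as fast multipole expansions, lie outside this model. The guarantees concern the whole covariance function, which is needed for integrals, differences and sample paths, and not only its diagonal.

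### 2.2 The certified interpolation posterior

Fix a degree $r\ge1$ and a level $\ell_0$, and write $N=N_{\ell_0}\le n$. On each cube of $\mathcal Q_\ell$, let $I_\ell f$ be the polynomial of degree $r$ in each variable that interpolates $f$ at $(r+1)^d$ equispaced nodes. Define $S,\tilde S:\mathbb H\to\mathbb R^n$ by

$$Sf=\mathbf f,\qquad \tilde Sf=(I_{\ell_0}f(X_i))_{i\le n}=Af(U).$$

Here $U$ is the set of the $O(N)$ nodes of level $\ell_0$. The matrix $A$ has $O(1)$ nonzero entries per row and does not depend on $k$. The posterior in the working model $Y=\tilde Sf+\xi$ has mean and covariance

$$\hat f(x)=k(U,x)^\top WA^\top Y,\qquad \tilde k(x,x')=k(x,x')-k(U,x)^\top WA^\top A\,k(U,x'), \tag{2.4}$$

where $W=(A^\top AK_{UU}+\sigma^2I)^{-1}$.

We will inflate $\tilde k$ using a *certificate*, that is, a computed upper bound $\rho$ for $\|S-\tilde S\|^2$. The basic operation is the following. If $Df=Mf(V)$ for a known matrix $M$ and a finite set $V$, then $\|D\|^2$ is the largest eigenvalue of $M^\top MK_{VV}$. Computing it takes $|V|^2$ kernel evaluations.

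#### 2.2.1 A multilevel certificate

Let $\ell_n$ be the smallest level with $N_{\ell_n}\ge n$. Then $S-\tilde S=\sum_{\ell=\ell_0}^{\ell_n}D_\ell$, where

$$D_\ell f=\big((I_{\ell+1}f-I_\ell f)(X_i)\big)_{i\le n}\quad(\ell<\ell_n),\qquad D_{\ell_n}f=\big((f-I_{\ell_n}f)(X_i)\big)_{i\le n}.$$

Given integers $q_\ell\ge1$, we partition the rows of each $D_\ell$ into blocks.

- For $\ell<\ell_n$, sort the cubes of $\mathcal Q_\ell$ by decreasing $n_Q$ and cut the list into consecutive groups of $q_\ell$ cubes. The last group may be smaller. A block consists of the observations in one group.
- For $\ell=\ell_n$, list the observations cube by cube and deal them cyclically into $\lceil n/q_{\ell_n}\rceil$ blocks.

The restriction $D_{\ell,\mathcal I}$ of $D_\ell$ to a block $\mathcal I$ involves $f$ at only $O(q_\ell)$ points. We set

$$\rho_\ell=\sum_{\mathcal I}\|D_{\ell,\mathcal I}\|^2,\qquad \rho=\Big(\sum_{\ell=\ell_0}^{\ell_n}\sqrt{\rho_\ell}\Big)^2. \tag{2.5}$$

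#### 2.2.2 A randomized certificate

Let $R_if=(f-I_{\ell_0}f)(X_i)$. In every nonempty $Q\in\mathcal Q_{\ell_0}$, independently draw an observation $i(Q)$ uniformly at random. Put

$$\rho'=\sup_{\|f\|_{\mathbb H}\le1}\sum_Qn_Q(R_{i(Q)}f)^2,\qquad \rho''=\max_Q\max_{i:X_i\in Q}n_Q\|R_i\|^2,$$

and

$$\rho=2\rho'\vee8\rho''\log(1/\delta). \tag{2.6}$$

> **Algorithm 1 (Certified interpolation posterior).** Given $\delta\in[0,1)$:
>
> 1. Compute $\hat f$ and $\tilde k$ from (2.4).
> 2. Compute $\rho$ from (2.5) if $\delta=0$ and from (2.6) if $\delta>0$. Set $t=\sqrt\rho/\sigma$.
> 3. Return $\Psi=\mathrm{GP}(\hat f,\hat k)$ with $\hat k=(1+t)^2\tilde k$.

Each prediction uses $O(N)$ kernel evaluations.

## 3 Approximate posterior contraction

We assess procedures under the assumption that (1.1) holds with a fixed function $f=f_0$. Let $\alpha>0$ and set

$$s=\alpha+d/2,\qquad a=2s/d=1+2\alpha/d.$$

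- **(A1) (Des):** The distribution $G$ has a Lebesgue density that is bounded above and away from zero.
- **(A2) (Sob):** The RKHS of the kernel $k_1$ is the Sobolev space $H^s(\mathfrak X)$, with an equivalent norm.

For $0<\beta\le s$, we use the prior kernel $k=\tau^2k_1$ with the same scaling as in [SS24]:

$$J=n^{d/(2\beta+d)},\qquad \tau^2=J^a/n,\qquad \varepsilon_n^2=J/n=J^{-2\beta/d}. \tag{3.1}$$

Then $\varepsilon_n=n^{-\beta/(2\beta+d)}$ is the minimax rate over balls of $H^\beta$, and $J$ is the effective dimension of the problem. If $\beta=\alpha$, then $\tau=1$.

We say that $\Psi$ *contracts at rate* $\varepsilon_n$ if $\Psi\{\|f-f_0\|_2\ge M_n\varepsilon_n\}\to0$ in probability for every $M_n\to\infty$. This implies contraction in the Hellinger distance used in [SS24]. Contraction is tied to the *spread*

$$\mathcal V=\int_{\mathfrak X}\hat k(x,x)\,dx$$

by the following standard bounds, which are proved in Appendix B.

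**Lemma 3.1 (Spread and contraction).** For every $u>0$ and $f_0\in L^2$,

$$\Psi\{\|f-f_0\|_2\ge u\}\le\frac{\|\hat f-f_0\|_2^2+\mathcal V}{u^2},\qquad \Psi\{\|f-f_0\|_2\le u\}\le\frac{2u}{\sqrt{\mathcal V}}.$$

## 4 Main results

Define

$$\mathcal B_n=n+\begin{cases}J^2,&\alpha>d/2,\\ J^2\log n,&\alpha=d/2,\\ J^an^{2-a},&\alpha<d/2.\end{cases} \tag{4.1}$$

We run Algorithm 1 with $r=\lceil s\rceil$ and with $\ell_0$ the smallest level such that $N\ge C_0J$, for a constant $C_0\ge1$. The block sizes are

$$q_\ell=\big\lceil N^aH^2N_\ell^{-a/2}\big\rceil,\qquad H=\sum_{\ell=\ell_0}^{\ell_n}N_\ell^{(2-a)/4}. \tag{4.2}$$

**Theorem 4.1 (Upper bounds).** Fix $\delta\in[0,1)$ and $\kappa>0$. Algorithm 1 has the following properties.

1. For every kernel, data set and choice of tuning parameters,
$$k^*\preceq e\preceq\hat k\preceq(1+t)^4k^*. \tag{4.3}$$
This holds always if $\delta=0$, and with probability at least $1-\delta$ over the seed otherwise.
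2. If $\delta>0$, the cost is $O(n+J^2)$. If $\delta=0$, the cost is $O(\mathcal B_n)$ for $\alpha\ne d/2$ and $O(n+J^2\log^3n)$ for $\alpha=d/2$. If $\delta>0$ or $\alpha>d/2$, the algorithm takes $O(n\log n+J^3)$ arithmetic operations.
3. Assume (Des) and (Sob), let $k=\tau^2k_1$, and let $C_0$ be sufficiently large. With probability tending to one, $t\le\kappa$ and $\hat k(x,x)\asymp\varepsilon_n^2$ uniformly in $x$. Moreover, $\|\hat f-f_0\|_2=O_P(\varepsilon_n)$ uniformly over balls of $H^\beta$. Hence $\Psi$ contracts at rate $\varepsilon_n$.

The operation count treats a dense $m\times m$ eigenvalue problem as $O(m^3)$. Part 1 makes no assumption on the kernel, so misjudging its smoothness cannot make the covariance too small. Since $t$ is computed, (4.3) is also an a posteriori bound on the accuracy of every posterior variance.

The next theorem shows that these costs cannot be improved, apart from logarithms at $\alpha=d/2$.

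**Theorem 4.2 (Lower bounds).** Assume (Des) and (Sob). Consider a sequence of procedures satisfying one of the following conditions.

1. They are exact and have cost $o(n^2)$.
2. They are conservative and have cost $o(\mathcal B_n)$.
3. They are $\delta$-conservative for a fixed $\delta\in(0,1)$ and have cost $o(n+J^2)$.

Put $\delta=0$ in the first two cases. When the procedures are run with $k=\tau^2k_1$, then for every $f_0\in L^2$ and every $M>0$,

$$\liminf_{n\to\infty}\mathbb P\big(\mathcal V\ge M\varepsilon_n^2\big)\ge1-\delta. \tag{4.4}$$

In particular, they do not contract at rate $\varepsilon_n$.

The procedures in Theorem 4.2 may be designed with full knowledge of $k_1$, $G$ and $f_0$. The true posterior is exact and costs $O(n^2)$. It attains the rate $\varepsilon_n$ by the argument for Theorem 4.1(3) with $\tilde S=S$; see the end of that proof. Together, the theorems give the following result.

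**Corollary 4.3 (Optimal cost).** Assume (Des) and (Sob). The smallest cost of contraction at rate $\varepsilon_n$ over $H^\beta$ is of order

- $n^2$ for exact procedures;
- $\mathcal B_n$ for conservative procedures, if $\alpha\ne d/2$;
- $n+J^2$ for $\delta$-conservative procedures.

If $\beta=\alpha$, a conservative procedure of cost $O(n)$ attains this rate if and only if $\alpha>d/2$.

At $\alpha=d/2$, we leave a gap of at most a factor $\log^2n$ for conservative procedures.

**Remark 4.4 (Extensions of the lower bounds).**

(a) The proof uses the guarantee only for kernels $k'$ such that $k'-k$ is infinitely differentiable and $\|k'-k\|_\infty\le\varepsilon_n^2$. Promising the procedure that the kernel lies in this neighborhood does not help.

(b) For $\beta=\alpha$, every exact procedure with $B\ge1$ evaluations satisfies $\mathcal V\ge cB^{-\alpha/(2\alpha+d)}$; see (A.5). On a linear budget, the posteriors of [WPP+22] therefore contract at best at the square root of the minimax rate.

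The certified posterior also has frequentist coverage.

**Corollary 4.5 (Credible sets).**

1. Let $\delta=0$ and let $\Phi$ be the standard normal distribution function. For every kernel, design, functional $L$, $z>0$ and $f_0$ with $\|f_0\|_{\mathbb H}\le1$, the interval $L\hat f\pm\{(1+z^2)\hat k(L,L)\}^{1/2}$ contains $Lf_0$ with probability at least $2\Phi(z)-1$.
2. In the setting of Theorem 4.1(3), let $u_n$ be the radius of the $L^2$-credible ball around $\hat f$ of a fixed level in $(0,1)$. Then $u_n\asymp\varepsilon_n$ with probability tending to one. For every $M_n\to\infty$, the ball of radius $M_nu_n$ contains $f_0$ with probability tending to one, uniformly over balls of $H^\beta$.

## 5 Examples

### 5.1 Matérn priors

The Matérn kernel of smoothness $\alpha$ satisfies (Sob) [KHSS18, Example 2.6]. For $\beta=\alpha$, Corollary 4.3 gives the following orders.

| $d$ | $\alpha$ | exact | conservative | $\delta$-conservative |
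|---|---|---|---|---|
| 1 | $3/5$ | $n^2$ | $n$ | $n$ |
| 2 | $3/2$ | $n^2$ | $n$ | $n$ |
| 2 | $1/2$ | $n^2$ | $n^{3/2}$ | $n^{4/3}$ |
| 3 | $1/2$ | $n^2$ | $n^{5/3}$ | $n^{3/2}$ |

The first line corresponds to the Matérn simulation in [SS24]. Running CG for $J\log n$ iterations there takes order $n^{27/11}\log n$ operations, whereas Algorithm 1 takes $O(n^{15/11})$. For $\alpha\ge d$, Algorithm 1 takes $O(n\log n)$ operations.

### 5.2 Nonstationary and series priors

Assumption (Sob) is preserved under multiplying the process by a smooth positive function and under warping its argument by a smooth diffeomorphism. It is also preserved under adding an independent process whose RKHS is contained in $H^s$. Finally, it holds for random series priors with variances $j^{-a}$ in a sufficiently regular orthonormal wavelet basis of the cube. Algorithm 1 does not need the constants in the norm equivalence, since the certificate measures their effect.

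## 6 Technical analysis

### 6.1 Upper bounds via norm certificates

The first step reduces computational uncertainty to a bound on one operator norm.

**Proposition 6.1 (Inflation).** Let $\tilde S:\mathbb H\to\mathbb R^n$ be any bounded linear map with $\|S-\tilde S\|\le t\sigma$. Let $\hat f$ and $\tilde k$ be the posterior mean and covariance in the model $Y=\tilde Sf+\xi$, and let $e$ be the error covariance (2.3) of $\hat f$. Then $k^*\preceq e\preceq(1+t)^2\tilde k\preceq(1+t)^4k^*$.

The difficulty is to bound the norm of an operator without reading most of its Gram matrix. Splitting the rows into blocks ignores all correlations between blocks and loses a factor equal to the number of blocks. At fine levels the rows are small, so this loss is affordable.

**Proposition 6.2 (Certificates).** Let $n^+=\max_{Q\in\mathcal Q_{\ell_0}}n_Q$.

1. For every kernel, (2.5) satisfies $\rho\ge\|S-\tilde S\|^2$ and uses $O(\sum_\ell N_\ell q_\ell)$ evaluations.
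2. For every kernel, (2.6) satisfies $\rho\ge\|S-\tilde S\|^2$ with probability at least $1-\delta$ and uses $O(n+N^2)$ evaluations.
3. Under (Sob), with $k=\tau^2k_1$ and $r=\lceil s\rceil$,
$$\rho_\ell\le C\tau^2N_\ell^{1-a}(n^++n/q_\ell),\qquad \rho'\vee\rho''\vee\|S-\tilde S\|^2\le C\tau^2N^{1-a}n^+.$$

Level $\ell$ thus needs blocks of size about $J^aN_\ell^{1-a}$, at a cost of about $J^aN_\ell^{2-a}$. For $a>2$ the coarsest level dominates, and for $a<2$ the finest one does. This is the source of the transition at $\alpha=d/2$.

### 6.2 Lower bounds via indistinguishable kernels

A prior satisfying (Sob) contains many small, localized, independent components. If the covariance between two of them has not been inspected, they could instead be perfectly correlated. The following lemma quantifies the resulting loss of information.

**Lemma 6.3 (Hidden correlations).** Let $\psi\in\mathbb H$ be nonzero, and let $(g_\mu)$ be a finite family in $\mathbb H$ with $\|\sum_\mu c_\mu g_\mu\|_{\mathbb H}^2\le\sum_\mu c_\mu^2$ for all $(c_\mu)$. Partition the indices into classes $\mathcal C$, and put

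$$G_{\mathcal C}=\sum_{\mu\in\mathcal C}g_\mu,\qquad k'=k+\frac12\sum_{\mathcal C}\ \sum_{\mu,\mu'\in\mathcal C,\ \mu\ne\mu'}g_\mu\otimes g_{\mu'}.$$

Then $k'$ is a kernel. For any real numbers $\vartheta_{\mathcal C}$, let $h=\psi-\sum_{\mathcal C}\vartheta_{\mathcal C}G_{\mathcal C}$. The posterior covariance under $k'$ satisfies, for every $L$,

$$k'^*(L,L)\ge\frac{(Lh)^2}{2\|\psi\|_{\mathbb H}^2+2\sum_{\mathcal C}\vartheta_{\mathcal C}^2+\sigma^{-2}\|\mathbf h\|^2}. \tag{6.1}$$

A procedure that makes few evaluations leaves a sparse graph of inspected pairs, and a sparse graph can be colored with few colors. We take the color classes as the classes in Lemma 6.3. A few hidden components can then cancel a signal $\psi$ at almost all design points while leaving it intact at the test points. Under $k'$ the data say little about this signal, and the procedure cannot tell $k'$ from $k$.

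## Appendix A. Proofs of main results

**Proof of Proposition 6.1** (Inflation). Let $g\in\mathbb H$ represent $L$. Then

$$E(L,w)^2=\|g-S^*w\|_{\mathbb H}^2+\sigma^2\|w\|^2.$$

Define $\tilde E$ in the same way with $\tilde S$ in place of $S$. Its minimizer $\tilde w=(\tilde S\tilde S^*+\sigma^2I)^{-1}\tilde Sg$ is the weight vector of $L\hat f$, and $\tilde E(L,\tilde w)^2=\tilde k(L,L)$. The triangle inequality in $\mathbb H\times\mathbb R^n$ gives, for every $w$,

$$|E(L,w)-\tilde E(L,w)|\le t\sigma\|w\|\le t\,\big(E(L,w)\wedge\tilde E(L,w)\big).$$

Taking $w=\tilde w$ yields $e\preceq(1+t)^2\tilde k$. Taking the minimizer in (2.2) yields $\tilde k\preceq(1+t)^2k^*$. ∎

**Proof of Proposition 6.2** (Certificates).

*Part 1.* We have $\|D_\ell f\|^2=\sum_{\mathcal I}\|D_{\ell,\mathcal I}f\|^2\le\rho_\ell\|f\|_{\mathbb H}^2$. The triangle inequality over levels proves the bound. At level $\ell$, each block involves $O(q_\ell)$ points, and these numbers sum to $O(N_\ell)$ over the blocks. The level therefore requires $O(N_\ell q_\ell)$ evaluations.

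*Part 2.* Put $\lambda=\|S-\tilde S\|^2$. There is nothing to prove if $\lambda\le8\rho''\log(1/\delta)$. Otherwise, fix a unit vector $f$ with $\sum_i(R_if)^2=\lambda$. The variables $n_Q(R_{i(Q)}f)^2$ are independent and lie in $[0,\rho'']$. Their sum has mean $\lambda$ and is at most $\rho'$. Chernoff's bound gives

$$\mathbb P(\rho'\le\lambda/2)\le\exp\{-\lambda/(8\rho'')\}\le\delta.$$

Computing $\rho'$ involves $O(N)$ points, and each $\|R_i\|$ involves $O(1)$ points.

*Part 3.* By Lemma B.1,

$$\|D_{\ell,\mathcal I}\|^2\le C\tau^2N_\ell^{1-a}\max_{Q\in\mathcal Q_\ell}\#\{i\in\mathcal I:X_i\in Q\}.$$

Let $\ell<\ell_n$. In the first block the maximum is at most $n^+$. In each later block it is at most the average of $n_Q$ over the preceding group. The maxima thus sum to at most $n^++n/q_\ell$.

For $\ell=\ell_n$, there are $n_b=\lceil n/q_\ell\rceil$ blocks, and each receives at most $\lceil n^+/n_b\rceil$ observations from any one cube. The maxima sum to at most $n^++n_b\le2n^++n/q_\ell$.

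Finally, $\rho'$, $\rho''$ and $\|S-\tilde S\|^2$ are all bounded by

$$n^+\sup_{\|f\|_{\mathbb H}\le1}\sum_{Q\in\mathcal Q_{\ell_0}}\sup_Q|f-I_{\ell_0}f|^2,$$

to which Lemma B.1 applies. ∎

**Proof of Theorem 4.1** (Upper bounds). Part 1 follows from Propositions 6.1 and 6.2.

*Step 1: Cost.* The working posterior requires $O(N^2)$ evaluations, and $N\asymp J$. This settles the case $\delta>0$. For $\delta=0$, (4.2) gives

$$\sum_\ell N_\ell q_\ell\le Cn+N^aH^2\sum_\ell N_\ell^{1-a/2}.$$

The last term is $O(N^2)$ for $a>2$, $O(N^2\log^3n)$ for $a=2$, and $O(N^an^{2-a})$ for $a<2$.

Forming $A^\top A$ and $A^\top Y$ takes $O(n)$ operations. Computing $W$ and the randomized certificate takes $O(n+N^3)$. In the multilevel certificate, sorting and accumulating the matrices $M^\top M$ take $O(n\log n)$ operations in total, and the eigenvalue problems take $O(\sum_\ell N_\ell q_\ell^2)$. For $a>2$, we have $N^aH^2N_\ell^{-a/2}\le CN$, so this sum is $O(n+N^3)$.

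*Step 2: Size of the certificate.* From now on we work on the event $\Omega_n$ of Lemma B.3, where $n^+\le Cn/N$. Recall that $\tau^2n=J^a$. Proposition 6.2(3) and (4.2) give, for $\delta=0$,

$$\sqrt\rho\le C\sum_\ell\Big(\frac{J^aN_\ell^{1-a}}{N}\Big)^{1/2}+C\sum_\ell\Big(\frac{J^aN_\ell^{1-a/2}}{N^aH^2}\Big)^{1/2}\le C(J/N)^{a/2}.$$

For $\delta>0$, they give $\rho\le C\log(e/\delta)(J/N)^a$. These constants do not depend on $C_0$, so $t\le\kappa$ once $C_0$ is large. In both cases we also have $\|S-\tilde S\|\le C$.

*Step 3: Variance.* Define

$$\|f\|_\sim^2=\sigma^{-2}\|\tilde Sf\|^2+\|f\|_{\mathbb H}^2.$$

By Lemmas B.1 and B.3, and since $\tau^2N^{1-a}\le N/n$,

$$\sum_{Q\in\mathcal Q_{\ell_0}}\sup_Q|f|^2\le C\frac Nn\|\tilde Sf\|^2+C\tau^2N^{1-a}\|f\|_{\mathbb H}^2\le C\frac Nn\|f\|_\sim^2. \tag{A.1}$$

The Woodbury identity shows that $\tilde k(x,x)=\sup\{f(x)^2:\|f\|_\sim\le1\}$. Hence $\tilde k(x,x)\le CN/n$.

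For the reverse bound, take a smooth bump $f$ of width $2^{-\ell_0}$ with $f(x)=1$. Lemma B.2 gives $\|f\|_{\mathbb H}^2\le CN^{a-1}/\tau^2\le Cn/J$. Further, $\|\tilde Sf\|^2\le Cn^++C\|f\|_{\mathbb H}^2\le Cn/J$. Therefore $\tilde k(x,x)\ge cJ/n$.

*Step 4: Mean.* Extend $f_0$ to $\mathbb R^d$ and truncate its Fourier transform at frequency $J^{1/d}$. The resulting function $h$ satisfies, uniformly over balls of $H^\beta$,

$$\|f_0-h\|_2^2\le CJ^{-2\beta/d}=CJ/n,\qquad \|h\|_{\mathbb H}^2\le C\tau^{-2}J^{a-2\beta/d}=CJ.$$

The normal equations read

$$\hat f-h=(\tilde S^*\tilde S+\sigma^2)^{-1}\big\{\tilde S^*(Y-\tilde Sh)-\sigma^2h\big\}.$$

Let $P=\tilde S(\tilde S^*\tilde S+\sigma^2)^{-1}\tilde S^*$. Then $0\preceq P\preceq I$ and

$$\|\hat f-h\|_\sim\le\sigma^{-1}\big\{\|P^{1/2}\xi\|+\|\mathbf f_0-\mathbf h\|+\|(S-\tilde S)h\|\big\}+\|h\|_{\mathbb H}.$$

We have $\mathbb E[\|P^{1/2}\xi\|^2\mid X]=\sigma^2\operatorname{tr}P\le CN$, because $P$ has rank $O(N)$. By (Des), $\mathbb E\|\mathbf f_0-\mathbf h\|^2\le CJ$. Consequently, $\|\hat f-h\|_\sim^2=O_P(J)$.

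Inequality (A.1) implies $\|f\|_2^2\le C\|f\|_\sim^2/n$. We obtain $\|\hat f-f_0\|_2^2=O_P(J/n)$, and Lemma 3.1 gives contraction.

For the true posterior, replace $\tilde S$ by $S$. Since $\|S-\tilde S\|\le C$, the norm $\|\cdot\|_\sim$ changes by at most a constant factor. The map $S$ has all but $O(N)$ of its squared singular values summing to at most $\sum_i\|R_i\|^2\le Cn\tau^2N^{1-a}\le CJ$, so again $\operatorname{tr}P\le CJ$. Steps 3 and 4 then apply as before. ∎

**Proof of Corollary 4.5** (Credible sets). In part 1, the weights of $\hat f$ and the covariance $\hat k$ do not depend on $Y$. Thus $L\hat f-Lf_0=b+\varsigma Z_0$, with $Z_0$ standard normal and $b^2+\varsigma^2\le e(L,L)\le\hat k(L,L)$ by (2.1) and (4.3). The Cauchy–Schwarz inequality bounds the squared error by $(1+Z_0^2)\hat k(L,L)$.

For part 2, apply Lemma 3.1 with center $\hat f$ to get $u_n^2\asymp\mathcal V$. Then use Theorem 4.1(3). ∎

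**Proof of Lemma 6.3** (Hidden correlations). By duality, the assumption on $(g_\mu)$ gives $\sum_\mu(Lg_\mu)^2\le k(L,L)$ for every $L$. Also $(L\psi)^2\le\|\psi\|_{\mathbb H}^2k(L,L)$. Averaging these two bounds and adding the off-diagonal terms gives

$$k'\succeq\frac{\psi\otimes\psi}{2\|\psi\|_{\mathbb H}^2}+\frac12\sum_{\mathcal C}G_{\mathcal C}\otimes G_{\mathcal C}.$$

So $k'$ is a kernel. For any $w\in\mathbb R^n$, write

$$Lh=L^w\psi-\sum_{\mathcal C}\vartheta_{\mathcal C}L^wG_{\mathcal C}+w^\top\mathbf h.$$

By the Cauchy–Schwarz inequality, $(Lh)^2$ is at most the denominator in (6.1) times $k'(L^w,L^w)+\sigma^2\|w\|^2$. Minimize over $w$ and use (2.2). ∎

**Proof of Theorem 4.2** (Lower bounds). Fix a small $\eta>0$. Constants $c,C$ in this proof do not depend on $\eta$.

*Step 1: Random test functionals.* Choose the level $\ell_*$ so that $N_*=N_{\ell_*}\in(2^{-d}\eta J,\eta J]$. Let $\gamma$ be the largest power of $2^{-d}$ not exceeding $\eta^{2a+2}$, and define $\ell_1$ by $N_{\ell_1}=N_*/\gamma$. For large $n$, we have $\ell_*<\ell_1<\ell_n$.

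Shift the lower corners of the cubes in $\mathcal Q_{\ell_*}$ by one common uniform vector in $[0,2^{-\ell_*})^d$. This gives *test points* $x_1,\dots,x_{N_*}$, each uniform in its own cube. Draw independent uniform signs $z_j$ and a uniform subset $T\subset\{1,\dots,N_*\}$ of a size $p$ specified below. All these choices are independent of each other, the data and the seed.

Fix a smooth function $\varphi$ with compact support in $(-1/2,1/2)^d$ such that $0\le\varphi\le1$ and $\varphi(0)=1$. Put

$$\psi_j=\varphi(2^{\ell_*}(\cdot-x_j)),\qquad \psi=\sum_{j\in T}z_j\psi_j,\qquad L=\sum_{j\in T}z_j\delta_{x_j}.$$

The $\psi_j$ have disjoint supports, so $|\psi|\le1$ and $L\psi=p$. By Lemma B.2,

$$\|\psi\|_{\mathbb H}^2\le CpN_*^{a-1}/\tau^2\le Cp\Lambda,\qquad \Lambda:=\eta^{a-1}n/J. \tag{A.2}$$

We will show in each of the three cases that

$$\liminf_{n\to\infty}\mathbb P\big(\hat k(L,L)\ge cp/\Lambda\big)\ge1-\delta-\eta. \tag{A.3}$$

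This suffices. Given the data and the seed, $\hat k(L,L)$ has expectation $p\mathcal V$. By Markov's inequality, the event in (A.3) occurs together with $\mathcal V\le c\eta^{(a-1)/2}/\Lambda$ with probability at most $\eta^{(a-1)/2}$. Hence

$$\liminf_{n\to\infty}\mathbb P\big(\mathcal V>c\eta^{(1-a)/2}\varepsilon_n^2\big)\ge1-\delta-\eta-\eta^{(a-1)/2}.$$

Letting $\eta\to0$ proves (4.4). The failure of contraction then follows from Lemma 3.1.

We repeatedly use the following consequence of Definition 2.1.

> **(I)** Suppose that $k'$ agrees with $k$ at all pairs evaluated in the run on $k$, and that $k'(x_j,\cdot)=k(x_j,\cdot)$ for all $j$. Then, with the same data and seed, the runs on $k$ and $k'$ make the same evaluations and return the same output at the test points.

*Step 2: Exact procedures.* Take $p=N_*$. Almost surely, all design points and test points are distinct. Let $\mathcal A$ be the set of $i$ for which the vector $u_i=(w_i(x_j))_j$ is nonzero.

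Suppose that $i,i'\in\mathcal A$ are distinct and that the pair $\{X_i,X_{i'}\}$ was not evaluated. Choose smooth bumps $b$ and $b'$ equal to one at $X_i$ and $X_{i'}$, respectively. Let each vanish at all other design points, test points and points occurring in evaluations. Both belong to $\mathbb H$, so

$$k'=k+\theta(b\otimes b'+b'\otimes b)$$

is a kernel for all sufficiently small $\theta>0$.

By (I), the weights and $\hat k$ at the test points are unchanged. The error covariance (2.3) at these points, however, changes by $\theta(u_iu_{i'}^\top+u_{i'}u_i^\top)\ne0$. This contradicts exactness. All pairs in $\mathcal A$ have therefore been evaluated, and $|\mathcal A|\le1+\sqrt{2B}$.

The weight vector $w$ of $L\hat f$ is supported on $\mathcal A$. Applying the Cauchy–Schwarz inequality to $p=L^w\psi+\sum_{i\in\mathcal A}w_i\psi(X_i)$ gives

$$\hat k(L,L)=E(L,w)^2\ge\frac{p^2}{\|\psi\|_{\mathbb H}^2+\sigma^{-2}|\mathcal A|}. \tag{A.4}$$

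Since $p\Lambda\asymp\eta^an$ and $|\mathcal A|=o(n)$, this proves (A.3).

The argument is valid for a test grid of any level. Averaging (A.4) over the test points and signs yields

$$\mathcal V\ge\frac{cN_*}{N_*^a/\tau^2+1+\sqrt B}. \tag{A.5}$$

For $\tau=1$, the choice $N_*^a\asymp\sqrt B$ proves Remark 4.4(b).

*Step 3: Conservative procedures.* Again take $p=N_*$. For $\ell_1\le\ell\le\ell_n$, let

$$b_{\ell\mu}=b(2^\ell\cdot-\mu),\qquad \mu\in\{0,\dots,2^\ell\}^d,$$

be a smooth nonnegative partition of unity on $\mathfrak X$, where $b$ has compact support in $(-1,1)^d$. At each level, a point lies in at most $2^d$ supports.

Form a graph at level $\ell$ by joining $\mu\ne\mu'$ whenever $b_{\ell\mu}(x)b_{\ell\mu'}(x')\ne0$ for some evaluated pair $(x,x')$. It has at most $4^dB$ edges. Set

$$m_\ell=\Big\lceil\frac{n+B}{\gamma N_\ell}\Big\rceil\le\frac{C(n+B)}{\gamma N_\ell}.$$

Call $\mu$ *bad* if its degree is at least $m_\ell$ or if $b_{\ell\mu}$ is nonzero at a test point. Call it *good* otherwise. Since $N_*\le\gamma N_\ell$, there are at most $C\gamma N_\ell$ bad indices. Greedy coloring divides the good indices of level $\ell$ into at most $m_\ell$ classes, none of which contains an edge.

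For good indices, put $g_{\ell\mu}=\sqrt{v_\ell}\,\psi b_{\ell\mu}$, with $v_\ell=c_1\tau^2N_\ell^{1-a}$ as in Lemma B.2. That lemma shows that the family, taken over all levels together, satisfies the hypothesis of Lemma 6.3. Let $k'$ be the kernel obtained from the color classes of all levels. It agrees with $k$ on the evaluated pairs, because no class contains an edge. It also agrees with $k$ on $\{x_j\}\times\mathfrak X$, because every $g_{\ell\mu}$ vanishes at the test points. By (I) and conservativeness,

$$\hat k(L,L)\ge k'^*(L,L).$$

Define

$$\Xi=\sum_{\ell=\ell_1}^{\ell_n}N_\ell^{2-a},\qquad \theta_\ell=N_\ell^{2-a}/\Xi,$$

and take $\vartheta_{\mathcal C}=\theta_\ell/\sqrt{v_\ell}$ for each class of level $\ell$. As the $\theta_\ell$ sum to one, the function in Lemma 6.3 is

$$h=\psi\sum_\ell\theta_\ell\sum_{\mu\text{ bad}}b_{\ell\mu}.$$

In particular, $h(x_j)=z_j$ and $Lh=p$. It remains to bound the last two terms in the denominator of (6.1).

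For fixed $\eta$, we have $\mathcal B_n\asymp n+J^a\Xi$. The assumption on the cost thus implies $n+B=o(J^a\Xi)$. Hence

$$\sum_{\mathcal C}\vartheta_{\mathcal C}^2\le\sum_\ell\frac{m_\ell\theta_\ell^2}{v_\ell}\le\frac{C(n+B)}{\gamma\tau^2}\sum_\ell\theta_\ell^2N_\ell^{a-2}=\frac{Cn(n+B)}{\gamma J^a\Xi}=o(n).$$

Let $n_{\ell\mu}$ count the design points in the support of $b_{\ell\mu}$. By (Des) and $N_\ell\le2^dn$, we have $\mathbb E\sum_\mu n_{\ell\mu}^2\le Cn^2/N_\ell$. Since $|h|\le1$,

$$\|\mathbf h\|^2\le\sum_\ell\theta_\ell\sum_{\mu\text{ bad}}n_{\ell\mu}\le\sum_\ell\theta_\ell\Big(C\gamma N_\ell\sum_\mu n_{\ell\mu}^2\Big)^{1/2}.$$

This bound holds however the bad indices depend on the data, and its expectation is at most $C\sqrt\gamma\,n$. With probability at least $1-\eta$, we therefore have $\|\mathbf h\|^2\le C\eta^an\le Cp\Lambda$. Together with (A.2) and (6.1), this proves (A.3).

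*Step 4: $\delta$-conservative procedures.* Now the alternative kernel must be chosen independently of the seed. The assumption on the cost implies $B=o(J^2)$. Take $p=\lceil\gamma^{1-a}\rceil$, which does not depend on $n$. For $j\in T$, put

$$\chi_j=\varphi(2^{\ell_1}(\cdot-x_j)),\qquad g_j=\tfrac12\sqrt{v_{\ell_1}}\,z_j(\psi_j-\chi_j).$$

These functions vanish at all test points. By Lemma B.2 and $v_{\ell_1}\le v_{\ell_*}$, they satisfy the hypothesis of Lemma 6.3. Apply that lemma with the single class $T$ and $\vartheta=2/\sqrt{v_{\ell_1}}$. Then

$$h=\sum_{j\in T}z_j\chi_j,\qquad Lh=p,\qquad \vartheta^2\le C\gamma^{1-a}\Lambda\le Cp\Lambda.$$

Moreover, $\mathbb E\|\mathbf h\|^2\le Cpn/N_{\ell_1}$. With probability at least $1-\eta$, it follows that

$$\|\mathbf h\|^2\le Cp\gamma\eta^{-2}n/J\le Cp\Lambda.$$

On this event, (6.1) gives $k'^*(L,L)\ge cp/\Lambda$.

The kernel $k'$ depends only on the random choices of Step 1. The run on $k'$ therefore returns a covariance dominating $k'^*$ with probability at least $1-\delta$.

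By (I), the two runs agree at the test points unless the run on $k$ evaluates a pair whose points lie in the cubes $x_j+(-2^{-\ell_*-1},2^{-\ell_*-1})^d$ of two different indices $j\in T$. These cubes are disjoint, and $T$ is independent of that run and of the test points. The probability of such an evaluation is thus at most $Bp^2/N_*^2=o(1)$. This proves (A.3) and completes the proof.

For Remark 4.4(a), note that $k'-k$ is smooth in all three cases. In Step 2 it can be taken arbitrarily small. In Steps 3 and 4 it is bounded by $Cv_{\ell_1}$, which is at most $\varepsilon_n^2$ for small $\eta$. ∎

## Appendix B. Auxiliary results

**Lemma B.1 (Local interpolation).** Assume (Sob), and let $k=\tau^2k_1$ and $r=\lceil s\rceil$. For all $\ell$ and $f\in\mathbb H$,

$$\sum_{Q\in\mathcal Q_\ell}\Big(\sup_Q|f-I_\ell f|^2+\sup_Q|I_{\ell+1}f-I_\ell f|^2\Big)\le C\tau^2N_\ell^{1-a}\|f\|_{\mathbb H}^2.$$

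*Proof.* Let $|\cdot|_{H^s(Q)}$ be the Sobolev–Slobodeckij seminorm of order $s$. On the unit cube, the Bramble–Hilbert lemma [DS80] provides a polynomial $\pi$ of degree less than $\lceil s\rceil$ with $\|f-\pi\|_{H^s}\le C|f|_{H^s}$. This holds for both integer and fractional $s$.

Interpolation reproduces $\pi$ and is bounded in the supremum norm, and $H^s$ embeds into the continuous functions. Rescaling to $Q$ gives

$$\sup_Q|f-I_\ell f|^2\le CN_\ell^{1-a}|f|_{H^s(Q)}^2.$$

The squared seminorms sum to at most $C\|f\|_{H^s}^2\le C\tau^2\|f\|_{\mathbb H}^2$. The second term is handled by writing $I_{\ell+1}f-I_\ell f=(f-I_\ell f)-(f-I_{\ell+1}f)$. ∎

**Lemma B.2 (Bump functions).** Assume (Sob), and let $k=\tau^2k_1$. Let $(\phi_{\ell\mu})$ be a finite family of smooth functions on $\mathbb R^d$ such that:

- each $\phi_{\ell\mu}$ is supported in a cube of side $2^{1-\ell}$;
- at each level, no point lies in more than $2^d$ supports;
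- all derivatives of $\phi_{\ell\mu}$ of order $j\le\lceil s\rceil+1$ are bounded by $C_12^{\ell j}$.

There is $c_1>0$, depending only on $C_1$, $d$, $s$ and $k_1$, such that with $v_\ell=c_1\tau^2N_\ell^{1-a}$,

$$\Big\|\sum_{\ell,\mu}c_{\ell\mu}\sqrt{v_\ell}\,\phi_{\ell\mu}\Big\|_{\mathbb H}^2\le\sum_{\ell,\mu}c_{\ell\mu}^2.$$

*Proof.* Put $f_\ell=N_\ell^{(1-a)/2}\sum_\mu c_{\ell\mu}\phi_{\ell\mu}$ and $y_\ell^2=\sum_\mu c_{\ell\mu}^2$. Bounded overlap gives

$$\|f_\ell\|_{H^j(\mathbb R^d)}\le C2^{\ell(j-s)}y_\ell$$

for integers $0\le j\le\lceil s\rceil+1$. By interpolation, this holds for all real $j$ in that range. For $\ell\le\ell'$, the Cauchy–Schwarz inequality in the Fourier domain yields

$$|\langle f_\ell,f_{\ell'}\rangle_{H^s}|\le\|f_\ell\|_{H^{s+1/2}}\|f_{\ell'}\|_{H^{s-1/2}}\le C2^{-(\ell'-\ell)/2}y_\ell y_{\ell'}.$$

Summing gives $\|\sum_\ell f_\ell\|_{H^s}^2\le C\sum_\ell y_\ell^2$. Restrict to $\mathfrak X$ and use $\|f\|_{\mathbb H}^2\le C\tau^{-2}\|f\|_{H^s}^2$. ∎

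**Lemma B.3 (Regular design).** Assume (Des), and let $N\asymp J$. There are events $\Omega_n$ of probability tending to one on which $n^+\le Cn/N$ and, for all $f\in\mathbb H$,

$$\sum_{Q\in\mathcal Q_{\ell_0}}\sup_Q|I_{\ell_0}f|^2\le C\frac Nn\|\tilde Sf\|^2.$$

The constants do not depend on $C_0$.

*Proof.* The polynomials used for interpolation form a finite-dimensional space. On the unit cube, their Lipschitz constants are therefore bounded by a fixed multiple of their supremum norms. Hence there is $j_0=j_0(r,d)$ such that, for every $Q\in\mathcal Q_{\ell_0}$ and every such polynomial $\pi$, some subcube of level $\ell_0+j_0$ satisfies $|\pi|\ge\frac12\sup_Q|\pi|$ throughout.

Let $\Omega_n$ be the event that every cube of level $\ell_0+j_0$ contains between $cn/N$ and $Cn/N$ design points. Since $n/N$ grows polynomially, Chernoff's bound and a union bound show that $\mathbb P(\Omega_n)\to1$ for suitable $c$ and $C$. On this event, $\sum_{X_i\in Q}\pi(X_i)^2\ge c(n/N)\sup_Q|\pi|^2$. Summing over $Q$ finishes the proof. ∎

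**Proof of Lemma 3.1** (Spread and contraction). The first bound is Markov's inequality. For the second, Anderson's inequality allows us to replace $f_0$ by $\hat f$. Let $(\lambda_j)$ be the eigenvalues of the covariance operator, so that $\sum_j\lambda_j=\mathcal V$. Then

$$\Psi\{\|f-\hat f\|_2\le u\}\le e^{1/2}\,\mathbb E_\Psi e^{-\|f-\hat f\|_2^2/(2u^2)}=e^{1/2}\prod_j(1+\lambda_j/u^2)^{-1/2}\le\frac{2u}{\sqrt{\mathcal V}}.\qquad∎$$
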